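\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ti}{\operatorname{Ti}_2}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{Exact Edge Constants for Change-point Fields}

{\small \textbf{Key words:} Gaussian fields, Pickands--Piterbarg constant,
epidemic change-point model, Shepp statistic, Steiner formula.

\begin{center}\textbf{Abstract}\end{center}
A bound on the duration of an epidemic change cuts the likelihood ratio field
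along a slanted edge. We determine what such an edge contributes to the
extremes of the field. Under a linear trend we evaluate the Brownian
Pickands--Piterbarg constant of a half-plane, for every slope and every size of
the trend. Without a trend we expand the Pickands functional of a smooth convex
domain into its area, an explicit anisotropic perimeter and the constant
$4+16/\pi^2$. This gives closed-form $p$-value asymptotics for tests with
restricted duration. It also shows that Zholud's constant for the Shepp
statistic is $\sqrt2$, which makes the Gumbel law of L\'evy's modulus of
continuity explicit.}

\section{Introduction}

In the epidemic change-point model, independent normal observations
$X_1,\dots,X_m$ with unit variance have mean $\mu_0$, except possibly on an
unknown stretch $i<k\le j$ where the mean is $\mu_0+\delta$. Tests for such a
stretch go back to \cite{LK,HS}. With $S_j=X_1+\dots+X_j$, three standard
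statistics are
\begin{align*}
Z_1&=\delta\max_{i<j}\left[S_j-S_i-(j-i)\mu_0-\tfrac\delta2(j-i)\right],\\
Z_2&=\delta\max_{i<j}\left[S_j-S_i-(j-i)S_m/m-\tfrac\delta2(j-i)\right],\\
Z_3&=\delta\max_{i<j}\left[S_j-S_i-(j-i)S_m/m
      -\tfrac\delta2(j-i)\left(1-\tfrac{j-i}m\right)\right].
\end{align*}

Bai \cite{Bai} studies their Brownian versions as Gaussian fields on
$\mathcal S=\{0\le s\le t\le1\}$ whose variance is maximal on a line
$t-s=\text{const}$. Remark 1 of that paper observes that the shape of the
domain is irrelevant as long as this line runs through its interior. The proof
uses a Pickands functional $\mathcal Q_\alpha(\lambda,\lambda_1)$ of the slanted
parallelogram $\{0\le s\le\lambda,\ 0\le s-t\le\lambda_1\}$, but needs only its
leading order, which does not see the edges.

We ask what a slanted edge contributes. In the change-point model the edge
$t-s=\ell$ is a bound on the duration of the epidemic. If the bound excludes
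the duration with the largest variance, the maximal variance moves to the edge,
and the edge determines the leading term of the $p$-value. Locally the field is
a sum of two independent Brownian motions, one in $s$ and one in $t$. An edge
parallel to an axis therefore splits into two one-dimensional problems. A
slanted edge does not.

The closest earlier results are those of Zholud \cite{Zh} and of D\k{e}bicki,
Hashorva and Ji \cite{DHJ}. For a standard Brownian motion $B$, and with $\Psi$
the standard normal tail, Zholud proved
\begin{equation}\label{zholud}
\PP\Big\{\sup_{0\le s\le T,\ 0\le h\le1}(B(s+h)-B(s))>u\Big\}
\sim H\,Tu^2\Psi(u),\qquad u\to\infty,
\end{equation}
together with a Gumbel limit whose centering contains $H$. The paper \cite{DHJ}
treats general fields with maximal variance on an edge, in terms of generalized
Pickands--Piterbarg constants. In both papers the constants are defined as
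limits and left unevaluated. To our knowledge no value for a slanted edge has
been found since.

We answer the question in the Brownian case, with and without a trend, by two
independent methods. The first identifies the constant with an exponential
moment of a boundary measure of a reflected Brownian motion in a quadrant. This
process is a tandem queue of the kind studied by Harrison \cite{Ha}. We analyse
it by the kernel method, developed for stationary laws of such processes in
\cite{Fo,FR}. The second method makes Aldous's clumping picture \cite{Al} exact,
using the representation of \cite{EKS,EI}. We then find the law of the convex
hull of a clump by Spitzer's cyclic argument \cite{Sp}, in the Poisson form
found in \cite{AP}.

Section \ref{main} states the results on edges, and Section \ref{appl} applies
them. Section \ref{proofs} contains the proofs. Three auxiliary lemmas are in
the Appendix.

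\section{Main results}\label{main}

Let $W_i(t)=\sqrt2B^{(i)}(t)-|t|$, $t\in\R$, where $B^{(1)},B^{(2)}$ are
independent two-sided standard Brownian motions. For compact $D\subset\R^2$ and
$a_1,a_2,b>0$ put
\begin{align*}
\cH(D)&=\E\Big\{\sup_{(s,t)\in D}e^{W_1(s)+W_2(t)}\Big\},\\
\cR^b_{a_1,a_2}(\lambda,\lambda_1)&=\E\Big\{\sup_{0\le s\le\lambda,\
0\le s-t\le\lambda_1}e^{W_1(a_1s)+W_2(a_2t)-b(s-t)}\Big\}.
\end{align*}
The ratio $a_2/a_1$ is the slope of the edge. Formally setting $a_1=a_2=1$ and
$b=0$ gives the functional $\mathcal Q_1(\lambda,\lambda_1)$ of \cite{Bai}.
We write $|\cdot|$ for Lebesgue measure and
$\Ti(x)=\int_0^x y^{-1}\arctan y\,dy$ for the inverse tangent integral.

\begin{theorem}\label{T1}
Let $\chi=\arctan\sqrt{a_2/a_1}$, $\psi=\pi/2-\chi$ and
$\theta=\arctan(\sqrt{a_1a_2}/b)$. As $\lambda,\lambda_1\to\infty$,
$\lambda^{-1}\cR^b_{a_1,a_2}(\lambda,\lambda_1)$ converges to
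\begin{equation}\label{general}
\cR^b_{a_1,a_2}=(a_1+a_2)\exp\left(\int_0^\infty
\frac{2\sinh(\chi t)\sinh(\psi t)\sinh(2\theta t)}
{t\sinh(\pi t)\sinh(\pi t/2)}\,dt\right).
\end{equation}
In particular $\cR^b_{a,a}=a\,\cR(b/a)$, where
\begin{equation}\label{closed}
\cR(b)=(1+b)\sqrt{\frac2b}\,
\exp\left(\frac1\pi\Ti\Big(\frac{1-b^2}{2b}\Big)\right),\qquad b>0.
\end{equation}
\end{theorem}

Thus $\cR(1)=2\sqrt2$, and there is a duality $\cR(b)\cR(1/b)=2(1+b)^2/b$.

To treat $b=0$ we describe the excursion set around one high peak. Let
$X(t)=\sqrt2B(t)+t$. By \cite{RP}, $2\max_{[0,t]}X-X(t)$ is a three-dimensional
Bessel process with drift. Let $V_1,V_2$ be processes on $\R$ whose four halves
$(V_i(\pm t))_{t\ge0}$ are independent copies of it. With an independent
standard exponential variable $\xi$, define the clump and its convex hull by
\[
\cC=\{(s,t):V_1(s)+V_2(t)\le\xi\},\qquad \cK=\operatorname{conv}\cC .
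\]
For $v\in(0,\infty)^2$ let $\Delta_v$ be the triangle with vertices $(0,0)$,
$(v_1,0)$ and $(0,v_2)$.

\begin{theorem}\label{T2}
The set $\cK\cap[0,\infty)^2$ has the law of the Minkowski sum
$\sum_{v\in\Pi}\Delta_v$, where $\Pi$ is a Poisson process on $(0,\infty)^2$
with intensity
\[
\mu(dv)=\frac{e^{-(v_1+v_2)/4}}{2\pi\sqrt{v_1v_2}\,(v_1+v_2)}\,dv .
\]
Moreover $\E|\cK|=4+16/\pi^2$, and the mean support function
$\tau(n)=\E\max_{z\in\cK}\langle n,z\rangle$ is
\begin{equation}\label{tau}
\tau(n)=\frac2\pi\left(\sqrt{|n_1n_2|}
+|n_1|\arctan\sqrt{\frac{|n_1|}{|n_2|}}
+|n_2|\arctan\sqrt{\frac{|n_2|}{|n_1|}}\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
Let $D\subset\R^2$ be compact and convex with nonempty interior. Let $n$ be its
outer unit normal and $\sigma$ the arc length on $\partial D$. For all
$\lambda>0$,
\[
\cH(\lambda D)=\lambda^2|D|+\lambda\int_{\partial D}\tau(n)\,d\sigma
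+4+\frac{16}{\pi^2}-\varepsilon_D(\lambda),
\]
where $\varepsilon_D$ is nonnegative and bounded. If $\partial D$ is $C^1$,
then $\varepsilon_D(\lambda)\to0$ as $\lambda\to\infty$. For the parallelogram
of \cite{Bai},
\[
\mathcal Q_1(\lambda,\lambda)=\lambda^2+\Big(4+\frac4\pi\Big)\lambda+O(1).
\]
\end{theorem}

\begin{remark}
i) By \eqref{closed}, $\cR(b)=1/b+1+2/\pi+O(b)$ as $b\to0$. The constant term
equals $\tau(1,1)$, so the two methods agree where they meet. As $b\to\infty$,
$\cR(b)\to2$, the Pickands constant of the field restricted to the edge.

ii) Corners change the third term in Theorem \ref{T3}. For a square, the
classical one-dimensional formula gives
$\cH([0,\lambda]^2)=(\lambda+2)^2+o(1)$.

iii) We do not evaluate the two-sided constant $\mathcal P_1^{b|s-t|}$ of
\cite{Bai}. It belongs to a variance with a kink inside the domain, and does
not arise for $Z_1,Z_2,Z_3$.
\end{remark}

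\section{Applications}\label{appl}

Put $Y_1(s,t)=B(t)-B(s)$ and $Y_2(s,t)=Y_3(s,t)=Y_1(s,t)-(t-s)B(1)$. As
functions of the duration $h=t-s$, their variances and trends are
\[
v_1=h,\quad v_2=v_3=h(1-h),\qquad g_1=g_2=h,\quad g_3=h(1-h).
\]
For $c,d>0$ and a nondegenerate closed interval $J\subset[0,1]$, define
\[
p_k^J(u)=\PP\Big\{\sup_{(s,t)\in\mathcal S,\ t-s\in J}
\big(Y_k(s,t)-c\,g_k(t-s)u\big)>du\Big\},\qquad
\phi_k=\frac{d+cg_k}{\sqrt{v_k}} .
\]
With $u=\sqrt m$ and $c=\delta/2$, this is the continuous version of, and an
upper bound for, the null probability that $Z_k$ restricted to $(j-i)/m\in J$
exceeds $\delta dm$.

\begin{proposition}\label{P1}
Suppose that the minimum of $\phi_k$ over $J$ is attained only at an endpoint
$\ell\in(0,1)$ of $J$, and that $\phi_k'(\ell)\neq0$. Then, as $u\to\infty$,
\[
p_k^J(u)\sim\frac{1-\ell}{2v_k(\ell)}\,\cR(b_k)\,
\phi_k(\ell)^2u^2\,\Psi(\phi_k(\ell)u),
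\]
where $\cR$ is given by \eqref{closed} and
\[
b_1=\frac{|d-c\ell|}{d+c\ell},\qquad
b_2=\frac{|d-(2d+c)\ell|}{d+c\ell},\qquad
b_3=|1-2\ell|\,\frac{|d-c\ell(1-\ell)|}{d+c\ell(1-\ell)} .
\]
\end{proposition}

For $J=[0,\ell]$ the hypothesis reads $c\ell<d$ when $k=1$, and $(2d+c)\ell<d$
when $k=2$. For $J=[\ell,1]$ these two inequalities are reversed.

\begin{proposition}\label{P2}
i) The constant in \eqref{zholud} is $H=\sqrt2$.\\
ii) Let $\omega(h)=\sup\{|B(t)-B(s)|:s,t\in[0,1],\ |t-s|\le h\}$. For every
$x\in\R$,
\[
\lim_{h\downarrow0}\PP\left\{\frac{\omega(h)^2}{2h}\le\ln\frac1h
+\frac12\ln\ln\frac1h+\frac12\ln\frac8\pi+x\right\}=\exp(-e^{-x}).
\]
\end{proposition}

\section{Proofs}\label{proofs}

Below, $C$ is a finite constant whose value may change. We quote the following
identity from \cite{EKS} and \cite[Corollary 1 and Section 2.4.3]{EI}; the
constant $C_0$ there equals $1$ in our normalization. If $\Phi\ge0$ is
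measurable on $C(\R)$ and $\Phi(w+c)=e^c\Phi(w)$ for all real $c$, then
\[
\E\Phi(W_i)=\int_\R\E\Phi(-V_i(\cdot-x))\,dx .
\]
Apply this to $W_1$ and then to $W_2$, and use $e^{-r}=\PP\{\xi\ge r\}$. Since
$-\cC$ has the law of $\cC$, we get
\begin{equation}\label{clump}
\cH(D)=\int_{\R^2}\E\sup_{(s,t)\in D}e^{-V_1(s-x_1)-V_2(t-x_2)}\,dx
=\int_{\R^2}\PP\{D\cap(x+\cC)\ne\emptyset\}\,dx=\E|D+\cC| .
\end{equation}
In particular $\cH$ is translation invariant.

\medskip\noindent\textbf{Proof of Theorem \ref{T1}.}
Write $a=a_1+a_2$, $\kappa=1+b/a_2$ and $U_i(t)=W_i(a_it)$.

\smallskip\noindent\textbf{Step 1: a boundary measure.} Let
\[
M(\lambda)=\max_{0\le t\le s\le\lambda}\big(U_1(s)+U_2(t)-b(s-t)\big).
\]
By translation invariance, the expected supremum of
$e^{U_1(s)+U_2(t)-b(s-t)}$ over the cell $\{j\le s\le j+1,\ k\le s-t\le k+1\}$
is at most $Ce^{-bk}$. The symmetric difference of the triangle
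$\{0\le t\le s\le\lambda\}$ and the parallelogram is covered by the cells with
$0\le j\le k$ and those with $0\le j\le\lambda$, $k\ge\lfloor\lambda_1\rfloor$.
Hence
\[
\big|\cR^b_{a_1,a_2}(\lambda,\lambda_1)-\E e^{M(\lambda)}\big|
\le C(1+\lambda e^{-b\lambda_1}),
\]
and it suffices to find the limit of $\lambda^{-1}\E e^{M(\lambda)}$.

For $s\ge0$ define
\[
L(s)=\max_{0\le t\le s}(U_2(t)+bt),\qquad q(s)=L(s)-U_2(s)-bs,\qquad
\zeta=M-U_1-U_2-q .
\]
Then $M$ is the running maximum of $U_1+U_2+q$. So $q,\zeta\ge0$, $L$ increases
only when $q=0$, $M$ increases only when $\zeta=0$, and
\begin{equation}\label{sde}
dq=-dU_2-b\,ds+dL,\qquad d\zeta=-dU_1+b\,ds-dL+dM .
\end{equation}
Let $\widetilde\PP$ be the measure with density process $e^{U_1(s)+U_2(s)}$.
Under it the $U_i$ are independent Brownian motions with variance $2a_i$ and
drift $+a_i$. Since $e^M\,dM=e^{U_1+U_2}e^q\,dM$,
\begin{equation}\label{nu}
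\frac{\E e^{M(\lambda)}-1}{\lambda}=\int_{[0,\infty)}e^r\,\nu_\lambda(dr),
\qquad
\nu_\lambda(\cdot):=\frac1\lambda\tE\int_0^\lambda
\mathbb I_{\{q(s)\in\cdot\}}\,dM(s).
\end{equation}

\smallskip\noindent\textbf{Step 2: compactness.}
We have $\tE\max_{t\le\lambda}|U_i(t)-a_it|=O(\sqrt\lambda)$, and the maximum
of $a_1s+a_2t-b(s-t)$ over the triangle is $a\lambda$. So the total mass
$\lambda^{-1}\tE M(\lambda)$ of $\nu_\lambda$ tends to $a$.

By time reversal, $q(s)$ is distributed as the maximum over $[0,s]$ of a
Brownian motion with variance $2a_2$ and drift $-(a_2+b)$. Therefore
\begin{equation}\label{qtail}
\widetilde\PP\{q(s)\ge r\}\le e^{-\kappa r},\qquad r,s\ge0 .
\end{equation}
Fix a smooth $\eta\ge0$ with $\eta=1$ on $[0,1]$ and support in $[-1,2]$. For
$k\ge2$ apply It\^o's formula to the nonnegative process $\eta(q-k)e^{-\zeta}$.
Its initial value and its $dL$ term vanish. Its $dM$ term is $-\eta(q-k)\,dM$,
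and its drift is at most $C\,\mathbb I_{\{q\ge k-1\}}$. Taking expectations and
using \eqref{qtail} gives $\nu_\lambda([k,k+1])\le Ce^{-\kappa k}$, uniformly
in $\lambda$.

Hence every sequence $\lambda\to\infty$ has a subsequence along which
$\nu_\lambda$ converges weakly to a measure $\nu$ of mass $a$, and
\[
G_\lambda(y):=\int e^{-yr}\nu_\lambda(dr)\longrightarrow
G(y):=\int e^{-yr}\nu(dr),\qquad \Re y>-\kappa .
\]
The function $G$ is analytic in this half-plane, which contains $-1$. By
\eqref{nu}, it remains to show that $G(-1)$ equals \eqref{general} for every
such limit.

\smallskip\noindent\textbf{Step 3: a boundary condition.}
Let $x>0$, $\Re y=-\kappa/2$ and $f=e^{-x\zeta-yq}$. By \eqref{sde}, under
$\widetilde\PP$,
\[
df=K(x,y)f\,ds+(x-y)e^{-x\zeta}\,dL-xe^{-yq}\,dM+d(\text{martingale}),
\]
where
\[
K(x,y)=a_1x\,(x+1-b/a_1)+a_2y\,(y+\kappa).
\]
The stochastic integral is a true martingale because $\max_{[0,\lambda]}q$ has
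Gaussian tails. By \eqref{qtail}, $\tE|f(\lambda)|\le2$. So if $K(x,y)=0$, then
\[
\frac{G_\lambda(y)}{x-y}
=\frac1{x\lambda}\tE\int_0^\lambda e^{-x\zeta}\,dL+O(1/\lambda).
\]
The first term on the right is real. Passing to the limit,
\begin{equation}\label{real}
\frac{G(y)}{x-y}\in\R\qquad\text{whenever } x>0,\ \Re y=-\kappa/2,\ K(x,y)=0 .
\end{equation}

\smallskip\noindent\textbf{Step 4: solving \eqref{real}.}
We have $a_1=a\cos^2\chi$, $a_2=a\sin^2\chi$ and
\[
1-\frac b{a_1}=\frac{\sin(\theta-\chi)}{\cos\chi\sin\theta},\qquad
\kappa=\frac{\cos(\theta-\chi)}{\sin\chi\sin\theta}.
\]
For complex $z$ put
\[
x(z)=\frac{\sin z-\sin(\theta-\chi)}{2\cos\chi\sin\theta},\qquad
y(z)=\frac{\cos z-\cos(\theta-\chi)}{2\sin\chi\sin\theta}.
\]
Then $K(x(z),y(z))=0$, $y(\theta-\chi)=0$ and $y(\theta+\chi)=-1$. On the strip
$\Omega=\{|\Re z|\le\pi/2\}$ we have $\Re y(z)\ge-\kappa/2$. On its side
$z=\pi/2+iv$ we have $x(z)>0$, $\Re y(z)=-\kappa/2$ and
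\begin{equation}\label{xy}
x(z)-y(z)=\frac{\cos\theta-\cos(z+\chi)}{\sin2\chi\,\sin\theta}
=\frac{2}{\sin2\chi\,\sin\theta}
\cos\frac{\psi+\theta-iv}2\,\cos\frac{\psi-\theta-iv}2 .
\end{equation}
For $|\alpha|<\pi$, integrating the classical Fourier transform
\[
\int_0^\infty\frac{\sinh\alpha t}{\sinh\pi t}\cos vt\,dt
=\frac{\sin\alpha}{2(\cos\alpha+\cosh v)}
\]
with respect to $v$ gives
\begin{equation}\label{arg}
\int_0^\infty\frac{\sinh\alpha t\,\sin vt}{t\sinh\pi t}\,dt
=\arctan\Big(\tan\frac\alpha2\tanh\frac v2\Big)=\arg\cos\frac{\alpha-iv}2 .
\end{equation}
Define
\[
A(z)=\int_0^\infty w(t)(\cosh zt-1)\,dt,\qquad
w(t)=\frac{2\sinh\psi t\,\cosh\theta t}{t\sinh(\pi t)\sinh(\pi t/2)} .
\]
This function is even, and analytic for $|\Re z|<\pi+\chi-\theta$. As
$\theta<\pi/2$, that strip contains both $\Omega$ and the point $\theta+\chi$.
Since $\Im\cosh((\pi/2+iv)t)=\sinh(\pi t/2)\sin vt$, formulas \eqref{xy} and
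\eqref{arg} show that $\Im A(z)=\arg(x(z)-y(z))$ when $\Re z=\pi/2$. By
\eqref{real}, the function
\[
F(z)=G(y(z))\,e^{-A(z)},
\]
which is analytic near $\Omega$, is real on $\Re z=\pi/2$. Being even, it is
also real on $\Re z=-\pi/2$.

We next bound its growth. On $\Omega$ we have $|G(y(z))|\le G(-\kappa/2)$. The
function $w(t)\cosh(\pi t/2)-4\psi/(\pi t)^2$ is integrable on $(0,\infty)$,
because it is bounded near $0$ and $\psi+\theta<\pi$. So for $z\in\Omega$ and
$v=\Im z$,
\[
-\Re A(z)\le\int_0^\infty w(t)\cosh(\pi t/2)(1-\cos vt)\,dt
\le\frac{2\psi}\pi|v|+C .
\]
By repeated Schwarz reflection, $F$ extends to an entire $2\pi$-periodic
function with $|F(z)|\le Ce^{2\psi|\Im z|/\pi}$. Since $2\psi/\pi<1$, all
nonconstant terms of its expansion $\sum_{k\in\mathbb Z}c_ke^{ikz}$ vanish.

Thus $G(y(z))=c_0e^{A(z)}$ on $\Omega$. The identity continues analytically
along $[0,\theta+\chi]$, where $y(z)\ge-1>-\kappa$. As $G(0)=a$,
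\[
G(-1)=a\exp\big(A(\theta+\chi)-A(\theta-\chi)\big)
=a\exp\Big(\int_0^\infty2w(t)\sinh\theta t\,\sinh\chi t\,dt\Big),
\]
which is \eqref{general}.

\smallskip\noindent\textbf{Step 5: the diagonal edge.}
The scaling relation is immediate from \eqref{general}, so let $a_1=a_2=1$.
Then $\cR^b_{1,1}=2e^{I(2\theta)}$, where $\tan\theta=1/b$ and
\[
I(\gamma)=\int_0^\infty\frac{\tanh(\pi t/4)\sinh\gamma t}{t\sinh\pi t}\,dt .
\]
For $0<\gamma<\pi/2$, the standard transforms of $1/\cosh$ and $1/\cosh^2$ give
\[
I'(\gamma)=\int_0^\infty\Big(\frac1{2\cosh(\pi t/2)}
-\frac1{4\cosh^2(\pi t/4)}\Big)\cosh\gamma t\,dt
=\frac1{2\cos\gamma}-\frac{2\gamma}{\pi\sin2\gamma}.
\]
Hence $I(\gamma)=\frac12\ln(\sec\gamma+\tan\gamma)-\frac1\pi\Ti(\tan\gamma)$.
For $b>1$ this reads
\[
\cR^b_{1,1}=2\sqrt{\frac{b+1}{b-1}}\,
\exp\Big(-\frac1\pi\Ti\Big(\frac{2b}{b^2-1}\Big)\Big).
\]
The function $\Ti$ is odd, and $\Ti(x)-\Ti(1/x)=\frac\pi2\ln x$ for $x>0$. This
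gives \eqref{closed} for $b>1$. Both \eqref{general} and \eqref{closed} are
real-analytic in $b>0$, so they agree for all $b$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{T2}.}
The set $\cC$ is compact because $V_i(t)\to\infty$ as $|t|\to\infty$. Since
$V_i\ge0=V_i(0)$, it contains its projections onto both axes. It follows that
$\cK_+:=\cK\cap[0,\infty)^2$ is the convex hull of $\cC\cap[0,\infty)^2$, and
that $\cK$ and $\cK_+$ have the same support function on $[0,\infty)^2$. The
support functions of $\cK_+$ and of $\sum\Delta_v$ do not change when $n$ is
replaced by its coordinatewise positive part. So it suffices to compare them
for $n\in[0,\infty)^2$.

Let $\Lambda_i(x)=\sup\{t\ge0:V_i(t)\le x\}$ and
$\Lambda=(\Lambda_1,\Lambda_2)$. If $V(t)=2\max_{[0,t]}X-X(t)$, then
$\inf_{[t,\infty)}V=\max_{[0,t]}X$. Hence $\Lambda_i$ is the first passage
process of a copy of $X$. It is a subordinator with $\E\Lambda_i(x)=x$,
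$\operatorname{Var}\Lambda_i(x)=2x$ and density
\[
f_x(t)=\frac{x}{\sqrt{4\pi t^3}}\,e^{-(x-t)^2/(4t)} .
\]
The support function of $\cK_+$ at $n$ is $h(n;\xi)$, where
\[
h(n;r)=\max_{0\le x\le r}\big(n_1\Lambda_1(x)+n_2\Lambda_2(r-x)\big).
\]

For $\epsilon>0$ let $N=\lfloor\xi/\epsilon\rfloor$ and
\[
h_\epsilon(n)=\max_{0\le k\le N}
\big(n_1\Lambda_1(k\epsilon)+n_2\Lambda_2((N-k)\epsilon)\big).
\]
If $\xi\ge2\epsilon$, then $h(n;\xi-2\epsilon)\le h_\epsilon(n)\le h(n;\xi)$.
The monotone function $h(n;\cdot)$ is a.s.\ continuous at the independent point
$\xi$. Thus $h_\epsilon(n)\to h(n;\xi)$ a.s.\ as $\epsilon\to0$.

Given $N$, the points
\[
\Sigma_k=\big(\Lambda_1(k\epsilon),\
\Lambda_2(N\epsilon)-\Lambda_2((N-k)\epsilon)\big),\qquad 0\le k\le N,
\]
form a random walk with steps distributed as $\Lambda(\epsilon)$. We have
$h_\epsilon(n)=n_2\Lambda_2(N\epsilon)+\max_k\langle(n_1,-n_2),\Sigma_k\rangle$,
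and the maximum is attained at a vertex of the convex minorant of the walk.
Summing over the edge vectors $v$ of this minorant,
\[
h_\epsilon(n)=\sum_v\big(n_2v_2+(n_1v_1-n_2v_2)_+\big)
=\sum_v\max(n_1v_1,n_2v_2).
\]
Take $n^1,\dots,n^p\in[0,\infty)^2$ and put
$g(v)=\sum_j\max(n^j_1v_1,n^j_2v_2)$. Lemma \ref{faces} with
$\rho=e^{-\epsilon}$ gives
\[
-\ln\E e^{-\sum_jh_\epsilon(n^j)}
=\sum_{k\ge1}\frac{e^{-k\epsilon}}k\E\big(1-e^{-g(\Lambda(k\epsilon))}\big)
\longrightarrow\int_0^\infty\frac{e^{-x}}x\E\big(1-e^{-g(\Lambda(x))}\big)\,dx .
\]
The Riemann sums converge because the integrand is continuous and at most
$Ce^{-x}$. The limit equals $\int(1-e^{-g})\,d\mu$, since
\[
\int_0^\infty\frac{e^{-x}}xf_x(v_1)f_x(v_2)\,dx
=\frac{e^{-(v_1+v_2)/4}}{4\pi(v_1v_2)^{3/2}}
\int_0^\infty x\exp\Big(-\frac{(v_1+v_2)x^2}{4v_1v_2}\Big)dx
=\frac{\mu(dv)}{dv}.
\]
As $\max(n_1v_1,n_2v_2)$ is the support function of $\Delta_v$, the support
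functions of $\cK_+$ and $\sum_{v\in\Pi}\Delta_v$ have the same joint Laplace
transforms. This proves the first claim.

In the coordinates $v=r(\cos^2\varphi,\sin^2\varphi)$, $0<\varphi<\pi/2$, we
have $\mu=(\pi r)^{-1}e^{-r/4}\,dr\,d\varphi$. Therefore
\[
\tau(n)=\frac4\pi\int_0^{\pi/2}\max(n_1\cos^2\varphi,n_2\sin^2\varphi)\,d\varphi .
\]
Splitting the integral at $\tan^2\varphi=n_1/n_2$ gives \eqref{tau}. The other
quadrants follow by reflection symmetry.

Finally, the mixed area of $\Delta_v$ and $\Delta_{v'}$ is
$\frac12\max(v_1v_2',v_2v_1')$. Expanding the area of a Minkowski sum and using
the Mecke formula,
\[
\E|\cK_+|=\frac12\int v_1v_2\,\mu(dv)
+\frac12\iint\max(v_1v_2',v_2v_1')\,\mu(dv)\mu(dv').
\]
The first integral is
$\frac{16}\pi\int_0^{\pi/2}\cos^2\varphi\sin^2\varphi\,d\varphi=1$. By
$\max(p,p')=\frac12(p+p'+|p-p'|)$, the second is
\[
1+\frac8{\pi^2}\int_0^{\pi/2}\!\!\int_0^{\pi/2}
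|\cos^2\varphi-\cos^2\varphi'|\,d\varphi\,d\varphi'=1+\frac8{\pi^2}.
\]
Hence $\E|\cK|=4\E|\cK_+|=4+16/\pi^2$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{T3}.}
The mixed area formula for planar convex sets gives
\[
|\lambda D+\cK|=\lambda^2|D|
+\lambda\int_{\partial D}\max_{z\in\cK}\langle n,z\rangle\,d\sigma+|\cK| .
\]
By \eqref{clump} and Theorem \ref{T2}, the expansion holds with
\[
\varepsilon_D(\lambda)=\E\big(|\lambda D+\cK|-|\lambda D+\cC|\big)\ge0 .
\]
Comparison with the bounding rectangle shows that the perimeter of $\cK$ is at
most twice a sum of four variables distributed as $\Lambda_1(\xi)$. It is
therefore square integrable. The claims on $\varepsilon_D$ now follow from
Lemma \ref{hull} and dominated convergence.

The parallelogram $\{0\le s\le1,\ 0\le s-t\le1\}$ has area $1$. Each of its two
vertical sides contributes $\tau(1,0)=1$ to the boundary integral, and each of
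its two slanted sides contributes $\tau(1,1)=1+2/\pi$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{P1}.}
We drop the index $k$. The probability $p^J(u)$ is the probability that the
field
\[
X(s,t)=\frac{\phi(\ell)\,Y(s,t)}{d+cg(t-s)}
\]
exceeds $\phi(\ell)u$. Its standard deviation at duration $h$ is
$\phi(\ell)/\phi(h)$, which equals
$1-|\phi'(\ell)/\phi(\ell)|\,|h-\ell|(1+o(1))$ as $h\to\ell$ in $J$. By the
Borell--TIS inequality, for any fixed $\epsilon>0$ the durations with
$|h-\ell|\ge\epsilon$ contribute $o(\Psi(\phi(\ell)u))$.

For $k=2,3$, extend $Y$ beyond $\mathcal S$ by continuing the Brownian bridge
periodically. For nearby points with durations $h,h'$ close to $\ell$,
\[
\operatorname{Var}\big(Y(s,t)-Y(s',t')\big)=|s-s'|+|t-t'|+O((h-h')^2).
\]
The correlation function therefore satisfies $1-r\sim a(|s-s'|+|t-t'|)$ with
$a=1/(2v(\ell))$. Distinct intervals have correlation less than $1$.

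If $\ell$ is the upper endpoint of $J$, use the coordinates $(s,h)$, so that
$t=s+h$. If it is the lower endpoint, use $(t,-h)$, so that $s=t+(-h)$. In
either case the remaining domain lies between two rectangles whose sides along
$h=\ell$ have lengths $1-\ell-\epsilon$ and $1-\ell+\epsilon$. For small
$\epsilon$, Lemma \ref{dhj} applies to both. Letting $\epsilon\to0$ and using
Theorem \ref{T1} gives the claim with
\[
b_k=\frac1a\left|\frac{\phi'(\ell)}{\phi(\ell)}\right|
=\left|\frac{2c\,v(\ell)g'(\ell)}{d+cg(\ell)}-v'(\ell)\right| .
\]
Substituting $v_k$ and $g_k$ yields the stated values. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{P2}.}
i) The field $X(s,h)=B(s+h)-B(s)$ satisfies Lemma \ref{dhj} near $h=1$ with
$a=b=1/2$. Smaller $h$ are negligible as above. Thus $H=\frac12\cR(1)=\sqrt2$.

ii) A difference of two values of $X$ has variance at most $2$. By the
Borell--TIS inequality, the probability that both $\sup X>u$ and $\inf X<-u$ on
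$[0,T]\times[0,1]$ is at most $e^{-(2u-C)^2/4}=o(\Psi(u))$. Hence
\[
\PP\Big\{\sup_{[0,T]\times[0,1]}|X|>u\Big\}\sim2\sqrt2\,Tu^2\Psi(u)
\sim\frac{2T}{\sqrt\pi}\,ue^{-u^2/2}.
\]
The events $E_j=\{\sup_{[j,j+1]\times[0,1]}|X|>u\}$ are stationary and
$1$-dependent. The cases $T=1,2$ show that $\PP(E_0\cap E_1)=o(\PP(E_0))$.
Choose $u>0$ with
\[
\frac{u^2}2=\ln\frac1h+\frac12\ln\ln\frac1h+\frac12\ln\frac8\pi+x .
\]
Then $\PP(E_0)\sim he^{-x}$. By the Poisson limit theorem for $1$-dependent
events \cite{Wa}, the probability that none of the first $1/h+O(1)$ events
occurs tends to $\exp(-e^{-x})$. By Brownian scaling,
$\PP\{\omega(h)\le\sqrt h\,u\}$ lies between two such probabilities.
\hfill$\Box$

\section{Appendix}

The first lemma is a special case of \cite[Theorem 2.2(ii)]{DHJ}, in our
notation.

\begin{lemma}\label{dhj}
Let $X(s,h)$ be a continuous centered Gaussian field on $[0,S]\times[T_0,T]$,
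H\"older continuous in mean square. Suppose that its standard deviation is a
positive function of $h$ alone, is maximal only at $T$, and equals
$1-b(T-h)(1+o(1))$ as $h\uparrow T$, with $b>0$. Suppose that its correlation
satisfies
\[
1-r(s,h,s',h')\sim a\big(|s-s'|+|s+h-s'-h'|\big),\qquad a>0,
\]
uniformly as $|s-s'|\to0$ and $h,h'\uparrow T$, and that $r<1$ for $s\ne s'$
and $h,h'$ near $T$. Then, as $u\to\infty$,
\[
\PP\{\sup X>u\}\sim Su^2\Psi(u)\lim_{\lambda_1\to\infty}\lim_{\lambda\to\infty}
\lambda^{-1}\cR^b_{a,a}(\lambda,\lambda_1).
\]
\end{lemma}

The next lemma is the planar form of a known fact about concave majorants
\cite{Sp,AP}.

\begin{lemma}\label{faces}
Let $\Sigma_k$ be a random walk from $0$ whose steps have a density on
$(0,\infty)^2$. Let $N$ be independent of it, with
$\PP\{N=k\}=(1-\rho)\rho^k$ for $k\ge0$. The edge vectors of the convex
minorant of $\Sigma_0,\dots,\Sigma_N$ form a Poisson process with intensity
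$\mu_\rho=\sum_{k\ge1}k^{-1}\rho^k\,\PP\{\Sigma_k\in\cdot\}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{faces}.}
Call a block of consecutive steps good if its path stays above its chord.
Almost surely exactly one cyclic shift of a block is good. So a block of length
$k$ is good and has sum in $dv$ with probability $k^{-1}\PP\{\Sigma_k\in dv\}$.
The minorant corresponds to the unique splitting of the steps into good blocks
with increasing slopes. Summing over the block lengths, the probability of
exactly $p$ edges, lying in $dv^1,\dots,dv^p$ in order of slope, is
$(1-\rho)\prod_j\mu_\rho(dv^j)$. Since $\mu_\rho$ has mass $-\ln(1-\rho)$, this
is the Poisson law. \hfill$\Box$

\medskip
For results related to the last lemma, see \cite{Ka}.

\begin{lemma}\label{hull}
Let $D$ be as in Theorem \ref{T3}. Let $E\subset\R^2$ be compact, with convex
hull $K$ of perimeter $P$. Then
\[
|\lambda D+K|-|\lambda D+E|\le C_DP^2,\qquad\lambda>0,
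\]
where $C_D$ depends only on $D$. If $\partial D$ is $C^1$, the left side tends
to $0$ as $\lambda\to\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{hull}.}
The left side is the area of the set of $x$ for which $x-\lambda D$ meets $K$
but not $E$. The $x$ with $x-\lambda D\subset K$ fill an area of at most
$|K|\le P^2$, and there are none once $\lambda\diam D>\diam K$.

For every other such $x$, the set $x-\lambda D$ meets $\partial K$. The extreme
points of $K$ lie in $E$, so it meets an edge $[p,p']$ of $K$ and misses $p$
and $p'$. That is,
\[
x\in(\lambda D+[p,p'])\setminus(\lambda D+\{p,p'\}).
\]
Let $l$ be the length of this edge. Let $w(y)$, $y\in I$, be the lengths of the
chords of $D$ parallel to it, where $I$ is the projection of $D$ onto the
perpendicular direction. By Fubini's theorem the last set has area
\begin{equation}\label{scallop}
\lambda\int_I(l-\lambda w(y))_+\,dy
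\le\lambda l\,\big|\{y\in I:w(y)<l/\lambda\}\big| .
\end{equation}
The function $w$ is concave and nonnegative, and its maximum is at least twice
the inradius $r_D$ of $D$. Hence $|\{w<\epsilon\}|\le\epsilon\diam D/(2r_D)$,
and \eqref{scallop} is at most $l^2\diam D/(2r_D)$. Summing over the edges,
with $\sum l^2\le P^2$, proves the bound.

If $\partial D$ is $C^1$, then $w(y)/\operatorname{dist}(y,\partial I)\to\infty$
at both ends of $I$, so $|\{w<\epsilon\}|=o(\epsilon)$. Thus \eqref{scallop}
tends to $0$ for each edge, and so does the sum, by dominated convergence.
\hfill$\Box$

\end{document}
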